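\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\an}{\operatorname{an}}
\newcommand{\An}{\operatorname{An}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\begin{frontmatter}

\title{Causal discovery of linear non-Gaussian acyclic models with latent confounders without faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear non-Gaussian acyclic model without latent confounders is identifiable at every value of its coefficients. With latent confounders, the known guarantees of complete recovery require faithfulness or generic parameters, and the ancestor rule of repetitive causal discovery (RCD) is only a sufficient condition. This paper replaces that rule with a method that solves linear equations in the derivatives of the log characteristic function. For every graph and all coefficients, the method is sound. With enough derivatives, it finds exactly the ancestral relations that the distribution determines. It recovers all the arrows, coefficients, and confounded pairs of every bow-free model, for all coefficients and all non-Gaussian distributions. Second derivatives suffice for this, whatever the in-degrees and the number of confounders. Exact recovery extends to a larger class, in which every pair of variables may be confounded. For bow-free models it also extends to nonlinear confounding, under a tail condition whose exponent is sharp.
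\end{abstract}

\begin{keyword}
Causal discovery \sep Latent confounders \sep Faithfulness \sep Identifiability
\end{keyword}

\end{frontmatter}

\section{Introduction}

Causal relations often have to be inferred from observational data in which some common causes are unmeasured. Most methods for this task assume faithfulness, which excludes cancellation between the effects of different paths. LiNGAM~\cite{shimizu2006} does not need this assumption, but it allows no latent confounders. We ask whether latent confounders and cancellations can be allowed together.

Maeda and Shimizu~\cite{maeda2020} proposed repetitive causal discovery (RCD) for linear non-Gaussian models with latent confounders. Its target is a graph with a bi-directed arrow for each confounded pair and a directed arrow for each unconfounded direct effect. Its central result, Lemma~3 of~\cite{maeda2020}, certifies ancestors by testing the independence of regression residuals on subsets of variables. This rule can miss ancestors even in a \emph{bow-free} graph, that is, a graph in which no variable shares a latent confounder with one of its parents. Wang and Drton~\cite{wang2023} showed that RCD does not recover
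\begin{equation}
\label{eq:wd}
1\to2\to3\to4,\qquad 1\leftrightarrow3,\quad 1\leftrightarrow4,\quad 2\leftrightarrow4 .
\end{equation}
Their method, BANG, is the closest earlier work to ours. It recovers every bow-free graph when the coefficients and the error moments are generic, and it uses polynomially many tests when the in-degrees are bounded.

Other methods allow bows. Hoyer et al.~\cite{hoyer2008} and Salehkaleybar et al.~\cite{saleh2020} combine overcomplete independent component analysis with faithfulness. Adams et al.~\cite{adams2021} characterize the identifiable graphs under a faithfulness condition on ranks. Dai et al.~\cite{dai2026} characterize equivalent graphs and recover the equivalence class from the generic ranks of the mixing matrix. Schkoda et al.~\cite{schkoda2024} and Cai and Hara~\cite{cai2026} assume generic coefficients and cumulants. Tramontano et al.~\cite{tramontano2024} decide the generic identifiability of coefficients under nonlinear confounding when the graph is given. Xu et al.~\cite{xu2026} avoid faithfulness by using variation across several domains.

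These results leave open what a single distribution identifies at the exceptional parameter values. Such values matter for covariance-based estimation. By the criterion of Drton et al.~\cite{drton2011}, the covariance matrix does not always determine the coefficients of the graph in Equation~\ref{eq:wd}, even if that graph is known.

This paper proposes a method called causal discovery by annihilating polynomials (CAP), whose guarantees have no such exceptional set. The contributions are the following.
\begin{itemize}
\item For arbitrary graphs, we strengthen the ancestor rule of RCD to a rule that is sound and complete without faithfulness.
\item We prove exact recovery of all bow-free models, and more generally of all models without what we call an exposed bow. This holds for all coefficients and all non-Gaussian distributions, with no moment assumption. For bow-free models, CAP solves polynomially many linear systems with quadratically many unknowns.
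\item We extend the Darmois--Skitovitch theorem so that the identifiability of bow-free models also holds under light-tailed nonlinear confounding. We show that this identifiability fails for exponential tails.
\end{itemize}

Several ingredients come from earlier work. Derivatives of the log characteristic function were used for source separation in~\cite{yeredor2000,comon2006}. Podosinnikova et al.~\cite{podo2019} use the span of its Hessians, which is essentially the dual of our space of polynomials of degree two. Removing sinks one at a time appears in ParceLiNGAM~\cite{tashiro2014}, and total effects are read from roots of polynomials in~\cite{schkoda2024}. The exchange of a latent confounder with an external effect is from~\cite{hoyer2008,saleh2020}.

\section{Problem definition}

\subsection{Data generation process}

Let $V=\{1,\dots,p\}$. A \emph{model} generates the observed vector $x$ by
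\begin{equation}
\label{eq:model}
x_i=\sum_{j\in V} b_{ij}x_j+\varepsilon_i,\qquad
\varepsilon_i=\sum_{k=1}^{q}\lambda_{ik}f_k+u_i+e_i .
\end{equation}
Here $e_i$ is an external effect, $f_k$ is a latent confounder that acts linearly, and the vector $u=(u_i)$ collects any further confounding. We write $j\to i$ when $b_{ij}\ne0$, and these arrows form an acyclic graph. We call $i$ a child of $f_k$ when $\lambda_{ik}\neq0$. Every model satisfies two assumptions.
\begin{description}
\item[(A1)] The variables $e_1,\dots,e_p,f_1,\dots,f_q$ and the vector $u$ are mutually independent. All the $e_i$ and $f_k$ are non-Gaussian, where constants count as Gaussian.
\item[(A2)] $\E\exp(\|u\|^{1+\eta})<\infty$ for some $\eta>0$.
\end{description}
No moments of $e_i$ or $f_k$ are assumed to exist.

A model is \emph{linear} if $u=0$. Every model considered in~\cite{maeda2020} is linear. A model is \emph{additive} if $u$ is a finite sum of independent vectors $u^{(l)}$ such that $u^{(l)}_i\equiv0$ or $u^{(l)}_j\equiv0$ for every $l$ and every arrow $j\to i$. An example is $u_i=\sum_l\theta_{il}(\xi_l)$, with nonlinear functions $\theta_{il}$ and independent latent variables $\xi_l$, none of which acts on both ends of an arrow. Linear models are additive.

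Let $\an(i)$ be the set of ancestors of $i$ in $V$, and let $\An(i)=\an(i)\cup\{i\}$. A set is \emph{ancestral} if it contains the ancestors of its members. Let $B=(b_{ij})$ and $A=(I-B)^{-1}$. We write $a_j$ for the $j$th column of $A$, $\lambda_k$ for the vector $(\lambda_{ik})_i$, and $\delta_j$ for the $j$th unit vector. Then
\begin{equation}
\label{eq:mix}
x=\sum_j a_je_j+\sum_k (A\lambda_k)f_k+Au .
\end{equation}
We have $A_{jj}=1$, and $A_{ij}=0$ unless $j\in\An(i)$. The linear form $\ell_i(z)=z_i-\sum_jb_{ij}z_j$ involves only coordinates in $\An(i)$, and it satisfies
\begin{equation}
\label{eq:dual}
\ell_i(Ay)=y_i\qquad\text{for all }y\in\mathbb{R}^p .
\end{equation}

\subsection{Research goals}

The first goal is to find, for any graph, all the ancestral relations that the distribution of $x$ determines. The second goal is to recover $B$ and, in a linear model, the two matrices $C$ and $P$ that RCD aims at. For $i\neq j$, $c_{ij}=1$ if some $f_k$ has both $i$ and $j$ as children, and $p_{ij}=1$ if $b_{ij}\neq0$ and $c_{ij}=0$. The other entries are zero.

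The second goal cannot be met for all models, as Section~\ref{sec:limits} shows. We exclude only the following configuration.

\begin{defn}
A \emph{bow} is an arrow $j\to i$ together with a confounder $f_k$ that has both $i$ and $j$ as children. The bow is \emph{exposed} if $f_k$ has no third child in $\An(i)$. An exposed bow is \emph{cancelling} if the total effect $(A\lambda_k)_i$ of $f_k$ on $x_i$ is zero. We denote by $r$ the largest number of bows on a single arrow.
\end{defn}

Whether a bow is exposed depends only on the graph. Bow-free graphs have $r=0$ and no exposed bow. Graphs without exposed bows can also be densely confounded. For example, let a single confounder act on all the observed variables, and let every variable with an observed parent have at least two observed ancestors. Then $r=1$, and no bow is exposed. The target graph of RCD has only bi-directed arrows in this case, whereas CAP recovers all of $B$.

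\section{Proposed method}

\subsection{The framework}

Let $\varphi$ be the characteristic function of $x$. Fix an open ball $\Omega$ around the origin on which $\varphi\neq0$, and put $\psi=\log|\varphi|^2$ on $\Omega$. For a polynomial $Q(z)$, let $Q(\partial)$ be the operator obtained by replacing $z_j$ with $\partial/\partial t_j$. Derivatives are taken in the sense of distributions.

\begin{defn}
For $d\geq2$, $\I_d$ is the vector space of real homogeneous polynomials $Q$ of degree $d$ for which $Q(\partial)\psi$ is constant on $\Omega$.
\end{defn}

\begin{defn}
Let $\I$ be a family of polynomials, and let $Z\subseteq V$. We write $\I[Z]$ for the members of $\I$ that involve only coordinates in $Z$. An element $j\in Z$ is \emph{removable in $Z$} if $Q(\delta_j)=0$ for all $Q\in\I[Z]$.
\end{defn}

The space $\I_d$ depends only on the distribution of $x$. CAP (Algorithm~\ref{alg}) takes $\I=\I_d$ as input and has the same three steps as RCD. It finds a set $M_i$ of ancestors of each variable, then the parents and their coefficients, and then the confounded pairs. It never estimates the vectors $A\lambda_k$ or their number.

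\begin{algorithm}[t]
\small
\DontPrintSemicolon
\KwIn{a family $\I$ of homogeneous polynomials of degree $d$}
\KwOut{sets $M_i$ and matrices $\hat B$, $\hat C$}
\ForEach{$i\in V$}{
 $Z\leftarrow V$\;
 \lWhile{some $j\in Z\setminus\{i\}$ is removable in $Z$}{$Z\leftarrow Z\setminus\{j\}$}
 $M_i\leftarrow Z\setminus\{i\}$\;
}
$\hat B\leftarrow0$\;
\ForEach{$i\in V$, in increasing order of $|M_i|$}{
 \ForEach{$j\in M_i$, in decreasing order of $|M_j|$}{
  $v\leftarrow$ column $j$ of $(I-\hat B_{M_i,M_i})^{-1}$, extended by zeros to $\mathbb{R}^p$\;
  \If{there are $Q\in\I[M_i\cup\{i\}]$ and $\gamma\in\mathbb{R}$ with $Q(v+\tau\delta_i)=\tau-\gamma$ for all $\tau$}{
   $\hat b_{ij}\leftarrow\gamma-\sum_{h\in M_i\setminus\{j\}}\hat b_{ih}v_h$\;
  }
 }
}
Let $\hat\ell_i(z)=z_i-\sum_h\hat b_{ih}z_h$\;
For $i\neq j$, set $\hat c_{ij}\leftarrow0$ if $\hat\ell_i\hat\ell_j^{\,d-1}\in\I$, and $\hat c_{ij}\leftarrow1$ otherwise\;
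\caption{CAP}\label{alg}
\end{algorithm}

\begin{theo}
\label{th:main}
Run CAP with $\I_d$, where $d\ge2$.
\begin{enumerate}
\item[(1)] In every model, $M_i\subseteq\an(i)$. In a linear model, the sets $M_i$ are closed under the ancestor rule of RCD, in the sense of Lemma~\ref{lem:rcd}.
\item[(2)] In a linear model with $d\ge q+2$, we have $j\in M_i$ if and only if $j$ is an ancestor of $i$ in every linear model that generates the same distribution.
\item[(3)] Consider an additive model with $d\geq r+2$. If no arrow within $\An(i)$ carries a cancelling exposed bow, then $M_i=\an(i)$. If no arrow within $\An(i)$ carries an exposed bow, then row $i$ of $\hat B$ equals row $i$ of $B$.
\item[(4)] In a linear model without exposed bows and with $d\ge r+2$, we have $\hat B=B$ and $\hat C=C$.
\end{enumerate}
In particular, two additive models without exposed bows that generate the same distribution have the same $B$. If both are linear, they also have the same $C$ and $P$.
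\end{theo}

For bow-free models, $d=2$ suffices in (3) and (4). The next three subsections prove the theorem.

\subsection{Finding ancestors of each variable}

We quote three classical facts; see~\cite[Chapters 7 and 8]{lukacs1970}. The third combines the theorems of Hadamard and Marcinkiewicz.

\begin{theo}
\label{th:classical}
Let $s$ be a real random variable, and let $F(z)=\E e^{zs}$.
\begin{enumerate}
\item[(a)] If $s$ is Gaussian and is a sum of independent variables, then each of them is Gaussian (Cram\'er).
\item[(b)] If the characteristic function of $s$ is analytic near $0$, then $F$ is finite on a real interval around $0$. Moreover, $F$ has no analytic continuation across a finite endpoint of the largest such interval.
\item[(c)] If $F$ is entire, has finite order, and has no zero, then $s$ is Gaussian.
\end{enumerate}
\end{theo}

The first lemma reduces to the Darmois--Skitovitch theorem when $w=0$ and $Q=z_1z_2$. For $w=0$ and general $Q$, it follows from the usual proof of the uniqueness of linear structures~\cite{kagan1973}. To allow the additional vector $w$, we use complex zeros of characteristic functions, a standard tool in the decomposition of distributions~\cite{linnik1977}. Note that (A2) is preserved, with a smaller $\eta$, by linear maps and by sums of independent vectors.

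\begin{lem}
\label{lem:ds}
Let $y=\sum_{k=1}^m g_ks_k+w$, where the $g_k\in\mathbb{R}^n$ are fixed, the variables $s_k$ and the vector $w$ are mutually independent, and $w$ satisfies the tail condition in (A2). Let $Q$ be a real homogeneous polynomial of degree $d\geq1$. If $Q(\partial)\log|\varphi_y|^2$ is constant near the origin, then $Q(g_k)=0$ for every non-Gaussian $s_k$.
\end{lem}

\begin{proof}
Replace each $s_k$, and $w$, by the difference of two independent copies. Discard the terms with $g_k=0$, and merge the terms whose vectors $g_k$ are proportional. By Theorem~\ref{th:classical}(a), these operations preserve non-Gaussianity. All the variables are now symmetric, and near the origin the function in the hypothesis equals
\[
\Psi(t)=\sum_k\psi_k(g_k^\top t)+\psi_w(t),
\]
where $\psi_k$ and $\psi_w$ are the log characteristic functions of $s_k$ and $w$. Put $F_k(z)=\E e^{zs_k}$, $F_w(z)=\E e^{z^\top w}$, $K_k=\log F_k$, and $K_w=\log F_w$. The function $F_w$ is entire and is positive on $\mathbb{R}^n$, so $K_w$ is real analytic on $\mathbb{R}^n$. Let $S=\{k: Q(g_k)\neq0\}$.

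\noindent\underline{\bf Step 1:} \emph{$F_k$ is entire for $k\in S$.}
Choose vectors $v_1,\dots,v_m$ such that $v_l^\top g_k=1$ for all $l$ and $v_l^\top g_l=0$ for $l\ne k$. Let $R(z)=Q(z)\prod_l v_l^\top z$, which has degree $\nu=d+m$. Then $R(\partial)\Psi=0$, and $R(\partial)$ annihilates $\psi_l(g_l^\top t)$ for $l\neq k$. Therefore
\[
Q(g_k)\,\psi_k^{(\nu)}(g_k^\top t)=-R(\partial)\psi_w(t)
\]
as distributions near the origin. The right side is an analytic function, and by this identity it depends only on $g_k^\top t$. Hence $Q(g_k)\psi_k^{(\nu)}(\tau)=-(R(\partial)\psi_w)(\tau v_k)$ near $0$, and $\psi_k$ is analytic there. By Theorem~\ref{th:classical}(b), $K_k$ exists near $0$.

We have $\psi_k(\tau)=K_k(\mathrm{i}\tau)$ and $\psi_w(t)=K_w(\mathrm{i}t)$ near the origin. The homogeneity of $R$ and the identity theorem thus give
\begin{equation}
\label{eq:K}
Q(g_k)\,K_k^{(\nu)}(\tau)=-(R(\partial)K_w)(\tau v_k)
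\end{equation}
for small real $\tau$. The right side is real analytic on all of $\mathbb{R}$. Integrating $\nu$ times and exponentiating continues $F_k$ analytically along the whole real axis. By Theorem~\ref{th:classical}(b), $F_k$ is finite on $\mathbb{R}$. Thus $F_k$ is entire, and Equation~\ref{eq:K} holds for all real $\tau$.

\noindent\underline{\bf Step 2:} \emph{$F_k$ has finite order for $k\in S$.}
For real $t$, let $\E_t$ denote expectation under the law of $w$ reweighted by $e^{t^\top w}/F_w(t)$. The partial derivatives of order $\nu$ of $K_w$ at $t$ are cumulants of that law. By H\"older's inequality, they are bounded by a constant times $\E_t\|w\|^\nu$. Symmetry gives $F_w(t)\geq1$, and $t^\top w\le\|w\|^{1+\eta}/2$ whenever $\|w\|>(2\|t\|)^{1/\eta}$. Hence
\[
\E_t\|w\|^\nu\le(2\|t\|)^{\nu/\eta}+\E\bigl[\|w\|^\nu\exp(\|w\|^{1+\eta}/2)\bigr],
\]
and the last term is finite. By Equation~\ref{eq:K}, $K_k$ grows at most polynomially on $\mathbb{R}$. Since $|F_k(z)|\le F_k(\operatorname{Re}z)$, the order of $F_k$ is finite.

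\noindent\underline{\bf Step 3:} \emph{$F_k$ has no zero for $k\in S$.}
Consider the entire function
\[
F(z)=F_w(z)\prod_{l\in S}F_l(g_l^\top z),\qquad z\in\mathbb{C}^n,
\]
which satisfies $F(0)=1$. The operator $Q(\partial)$ annihilates the terms of $\Psi$ with $l\notin S$. Thus $Q(\partial)\log F$ is constant on a neighborhood of $0$ in $\mathrm{i}\mathbb{R}^n$. It is a single-valued holomorphic function on the connected open set $\{F\neq0\}$, so it is constant on that set.

Suppose that $F_k(\zeta)=0$ for some $k\in S$. Then $F(z)=(g_k^\top z-\zeta)^\mu G(z)$, where $\mu\geq1$ and the entire function $G$ is not identically zero on the hyperplane $g_k^\top z=\zeta$. Near a point of the hyperplane at which $G\neq0$,
\[
Q(\partial)\log F=\frac{\mu(-1)^{d-1}(d-1)!\,Q(g_k)}{(g_k^\top z-\zeta)^d}+Q(\partial)\log G .
\]
The first term is unbounded and the second is bounded, which is a contradiction.

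By Theorem~\ref{th:classical}(c), $s_k$ is Gaussian for every $k\in S$.
\end{proof}

We call a family of polynomials \emph{valid} if each of its members vanishes at $a_1,\dots,a_p$. Besides $\I_d$, we use the family that records independent linear combinations:
\[
\J=\{(v^\top z)(w^\top z): v,w\in\mathbb{R}^p,\ v^\top x\text{ and }w^\top x\text{ are independent}\}.
\]

\begin{lem}
\label{lem:space}
\begin{enumerate}
\item[(a)] In every model, each member of $\I_d$ or $\J$ vanishes at all the vectors $a_j$ and $A\lambda_k$. In particular, both families are valid.
\item[(b)] In a linear model, every homogeneous polynomial of degree $d$ that vanishes at all these vectors belongs to $\I_d$.
\item[(c)] In an additive model, let $j\to i$. Let $G$ be a homogeneous polynomial of degree $d-2$ such that $G(A\lambda_k)=0$ for each $f_k$ that forms a bow with this arrow. Then $\ell_i\ell_jG\in\I_d$.
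\end{enumerate}
\end{lem}

\begin{proof}
(a) For $\I_d$, apply Lemma~\ref{lem:ds} to Equation~\ref{eq:mix}. For $\J$, apply it to $y=(v^\top x,w^\top x)$ and $Q=z_1z_2$.

For (b) and (c), we use the following observation. Let $y$ be a random vector with values in a subspace $L$ on which $Q$ vanishes, and choose orthonormal coordinates adapted to $L\oplus L^\perp$. The function $\log|\varphi_y|^2$ does not depend on the coordinates of $L^\perp$, while every monomial of $Q$ contains one of them. Thus $Q(\partial)\log|\varphi_y|^2=0$. Since $\psi$ is additive over independent summands of $x$, this proves (b).

In (c), Equation~\ref{eq:dual} shows that $\ell_i\ell_j$ vanishes at every $a_h$, and at $A\lambda_k$ unless $f_k$ forms a bow with $j\to i$. The factor $G$ vanishes at the remaining vectors $A\lambda_k$. Finally, each $Au^{(l)}$ takes all its values in the kernel of $\ell_i$ or all its values in the kernel of $\ell_j$. The observation therefore applies to every summand of $x$.
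\end{proof}

An element that is not removable in $Z$ is not removable in any larger set. We say that a set $Z\ni i$ is \emph{closed for $i$} if no element of $Z\setminus\{i\}$ is removable in $Z$.

\begin{lem}
\label{lem:sound}
Run CAP with a valid family. Then $M_i\cup\{i\}$ is the largest set that is closed for $i$, and $M_i\subseteq\an(i)$. Moreover, $j\in M_i$ implies $M_j\subsetneq M_i$.
\end{lem}

\begin{proof}
The final set is closed. As long as the current set contains a closed set $Z_0$, no element of $Z_0$ can be deleted. Hence the final set contains every closed set.

Let $Z=M_i\cup\{i\}$, and suppose that $Z\setminus\An(i)$ is nonempty. Let $j$ be its last element in a causal order. The descendants of $j$ lie outside $\An(i)$, so none of them is in $Z$. Thus $a_j$ and $\delta_j$ agree on $Z$, and $Q(\delta_j)=Q(a_j)=0$ for all $Q\in\I[Z]$. This contradicts the closedness of $Z$.

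If $j\in M_i$, then $M_i\cup M_j\cup\{i\}$ is closed for $i$, so $M_j\subseteq M_i\cup\{i\}$. Since $M_j\subseteq\an(j)$, acyclicity shows that $M_j$ contains neither $i$ nor $j$.
\end{proof}

RCD takes a set $U\cup\{i\}$ and regresses out the set $H$ of its previously identified common ancestors. It then regresses the residual of $x_i$ on the other residuals $y_j$, and tests the new residual $s$ against each $y_j$. The minimality condition in Lemma~3 of~\cite{maeda2020} is there to exclude regressors whose coefficient is zero. The next lemma shows that CAP contains this rule for sets $U$ of every size, already for $d=2$.

\begin{lem}
\label{lem:rcd}
Run CAP with $\I_d$ in a linear model. Let $H\subseteq M_i$ and $U\subseteq V\setminus(H\cup\{i\})$. Suppose that
\[
s=x_i-\sum_{j\in U}\beta_jx_j-\sum_{h\in H}\alpha_hx_h
\]
is independent of $y_j=x_j-\sum_{h\in H}\alpha_{jh}x_h$ for each $j\in U$, and that all the $\beta_j$ are nonzero. Then $U\subseteq M_i$.
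\end{lem}

\begin{proof}
For $j\in U$, let $Q_j$ be $z_j^{d-2}$ times the product of the linear forms that define $s$ and $y_j$. By Lemma~\ref{lem:space}(a) and (b), $Q_j\in\I_d[U\cup H\cup\{i\}]$. Also, $Q_j(\delta_j)=-\beta_j\neq0$. Hence $M_i\cup U\cup\{i\}$ is closed for $i$, and Lemma~\ref{lem:sound} applies.
\end{proof}

We now determine when a true ancestor can be deleted. In the rest of this subsection, the family is $\I_d$.

\begin{lem}
\label{lem:remove}
In an additive model, let the arrow $j\to c$ carry at most $d-2$ bows, and let $Z\supseteq\An(c)$. If $j$ is removable in $Z$, then some $A\lambda_k$ agrees on $Z$ with a nonzero multiple of $\delta_j$.
\end{lem}

\begin{proof}
Suppose not. Then for each $k$ there is a linear form $L_k$ in the coordinates of $Z$ with $L_k(A\lambda_k)=0$ and $L_k(\delta_j)=1$. Let $K$ index the confounders that form a bow with $j\to c$. By Lemma~\ref{lem:space}(c),
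\[
Q=\ell_c\,\ell_j\,z_j^{\,d-2-|K|}\prod_{k\in K}L_k\in\I_d[Z].
\]
Since $Q(\delta_j)=-b_{cj}\neq0$, the element $j$ is not removable in $Z$.
\end{proof}

\begin{lem}
\label{lem:exact}
In an additive model with $d\geq r+2$, suppose that no arrow within $\An(i)$ carries a cancelling exposed bow. Then $M_i=\an(i)$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:sound}, it suffices to show that $\An(i)$ is closed for $i$. Suppose that $j\in\an(i)$ is removable in $\An(i)$. Among the children of $j$ in $\An(i)$, let $c$ be the first in a causal order. Then $c$ is the only child of $j$ in $\An(c)$, and $j$ is removable in $\An(c)$.

By Lemma~\ref{lem:remove}, $A\lambda_k$ agrees with $\alpha\delta_j$ on $\An(c)$ for some $k$ and some $\alpha\neq0$. For $h\in\An(c)$, Equation~\ref{eq:dual} gives $\lambda_{hk}=\alpha\ell_h(\delta_j)$. This is nonzero exactly when $h\in\{j,c\}$. Thus $f_k$ forms an exposed bow with $j\to c$. The bow is cancelling because $(A\lambda_k)_c=0$, which is a contradiction.
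\end{proof}

When $d$ is large enough, an ancestor that CAP misses in a linear model cannot be certified by any method.

\begin{lem}
\label{lem:complete}
Consider a linear model with $d\geq q+2$. For each $i$, some linear model generates the same distribution and has $\an(i)=M_i$.
\end{lem}

\begin{proof}
We show that each set $Z$ reached while computing $M_i$ is ancestral in some linear model with $q$ confounders and the same distribution. All such models have the same space $\I_d$. The claim is clear for $Z=V$.

Suppose that $Z$ is ancestral in such a model and that $j$ is removable in $Z$. If $j$ has no child in $Z$, then $Z\setminus\{j\}$ is ancestral in the same model. Otherwise, Lemma~\ref{lem:remove} gives $k$ and $\alpha\neq0$ such that $a^*=A\lambda_k/\alpha$ agrees with $\delta_j$ on $Z$. Let $A'$ be $A$ with its $j$th column replaced by $a^*$. Order $V$ by listing $Z\setminus\{j\}$, then $j$, and then $V\setminus Z$, keeping a causal order inside the first and last groups. Since $Z$ is ancestral, $A'$ is lower triangular with unit diagonal in this order.

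Put $B'=I-(A')^{-1}$. Take $\alpha f_k$ as the external effect of $x_j$, and keep the other external effects. Take $e_j$ as a confounder with loadings $(A')^{-1}a_j$, and give each $f_l$ with $l\neq k$ the loadings $(A')^{-1}A\lambda_l$. This only relabels the terms of Equation~\ref{eq:mix}, so $x$ is unchanged. The result is a linear model with $q$ confounders in which $Z\setminus\{j\}$ is ancestral.

At the end, $M_i\cup\{i\}$ is ancestral in some such model, so $\an(i)\subseteq M_i$ in that model. Lemma~\ref{lem:sound} gives the reverse inclusion.
\end{proof}

\subsection{Finding parents of each variable}

CAP tries to read the total effect $A_{ij}$ of each ancestor $j$ as the root of a polynomial of degree one. The attempt may fail when $i$ and $j$ are confounded. In the absence of exposed bows, however, it can fail only if $b_{ij}=0$. Either outcome gives one equation of a triangular system for row $i$ of $B$.

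\begin{defn}
A \emph{witness} of an arrow $j\to i$ in a family $\I$ is a polynomial $Q\in\I[\An(i)]$ such that $Q(a_j+\tau a_i)=\tau$ for all $\tau$.
\end{defn}

\begin{lem}
\label{lem:witness}
In an additive model with $d\geq r+2$, every arrow that carries no exposed bow has a witness in $\I_d$.
\end{lem}

\begin{proof}
Let $K$ index the confounders that form a bow with the arrow $j\to i$. Each $f_k$ with $k\in K$ has a child $h_k\in\An(i)\setminus\{i,j\}$. Put
\[
Q=\ell_i\,\ell_j^{\,d-1-|K|}\prod_{k\in K}\Bigl(\ell_j-\frac{\lambda_{jk}}{\lambda_{h_kk}}\,\ell_{h_k}\Bigr).
\]
By Equation~\ref{eq:dual}, the $k$th factor of the product vanishes at $A\lambda_k$. Hence $Q\in\I_d[\An(i)]$ by Lemma~\ref{lem:space}(c). At the point $a_j+\tau a_i$, the forms $\ell_i$, $\ell_j$, and $\ell_{h_k}$ take the values $\tau$, $1$, and $0$. Therefore $Q$ takes the value $\tau$.
\end{proof}

\begin{lem}
\label{lem:parents}
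Run CAP with a valid family. Suppose that $M_h=\an(h)$ for all $h\in\An(i)$ and that every arrow within $\An(i)$ has a witness. Then row $i$ of $\hat B$ equals row $i$ of $B$.
\end{lem}

\begin{proof}
By induction along a causal order, the rows indexed by $\an(i)$ are correct. They are computed before row $i$ by Lemma~\ref{lem:sound}. Since $\an(i)$ is ancestral, the vector $v$ used for $j\in\an(i)$ agrees with $a_j$ on $\an(i)$. Also, $a_i$ agrees with $\delta_i$ on $\An(i)$. Consequently, for $Q\in\I[\An(i)]$,
\begin{equation}
\label{eq:line}
Q(v+\tau\delta_i)=Q\bigl(a_j+(\tau-A_{ij})a_i\bigr).
\end{equation}
We show that $\hat b_{ij}=b_{ij}$ by induction along the inner loop.

\noindent\underline{\bf Case 1:} \emph{No pair $(Q,\gamma)$ exists.}
If $j\to i$ were an arrow, its witness would give such a pair with $\gamma=A_{ij}$, by Equation~\ref{eq:line}. Hence $b_{ij}=0=\hat b_{ij}$.

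\noindent\underline{\bf Case 2:} \emph{A pair $(Q,\gamma)$ exists.}
Setting $\tau=A_{ij}$ in Equation~\ref{eq:line} gives $A_{ij}-\gamma=Q(a_j)=0$. The identity $A=I+BA$ then gives
\[
\gamma=A_{ij}=b_{ij}+\sum_{h\in\an(i)\setminus\{j\}}b_{ih}v_h .
\]
If $v_h\neq0$ in this sum, then $h$ is a descendant of $j$, and so $|M_h|>|M_j|$. Thus $\hat b_{ih}=b_{ih}$ already holds, and CAP sets $\hat b_{ij}=b_{ij}$.
\end{proof}

\subsection{Identifying pairs of variables that share latent confounders}

\begin{lem}
\label{lem:pairs}
In a linear model, let $i\neq j$. Then $c_{ij}=0$ if and only if $\ell_i\ell_j^{\,d-1}\in\I_d$.
\end{lem}

\begin{proof}
By Equation~\ref{eq:dual}, this polynomial vanishes at every $a_h$ and takes the value $\lambda_{ik}\lambda_{jk}^{d-1}$ at $A\lambda_k$. The claim follows from Lemma~\ref{lem:space}(a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
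The family $\I_d$ is valid by Lemma~\ref{lem:space}. Part (1) consists of Lemmas~\ref{lem:sound} and~\ref{lem:rcd}. Part (2) follows from Lemma~\ref{lem:complete} and from part (1), applied to every model with the given distribution. The first statement of (3) is Lemma~\ref{lem:exact}. For the second, Lemmas~\ref{lem:exact} and~\ref{lem:witness} supply the hypotheses of Lemma~\ref{lem:parents}. Part (4) follows from (3) and Lemma~\ref{lem:pairs}. For the last assertion, choose $d$ large enough for both models. They give CAP the same input, so its output is correct for both.
\end{proof}

\subsection{Allowing non-additive confounding}

For bow-free models, additivity is not needed for identifiability. The next theorem covers, for example, the case in which each $u_i$ is an arbitrary bounded function of several independent latent variables, none of which acts on both ends of an arrow. Compared with~\cite{wang2023}, it removes the genericity of both the coefficients and the error distribution. In exchange, it assumes (A1) and (A2).

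\begin{theo}
\label{th:general}
Consider the models in which $\varepsilon_i$ and $\varepsilon_j$ are independent for every arrow $j\to i$. Two such models that generate the same distribution have the same $B$ and the same joint distribution of $\varepsilon$.
\end{theo}

\begin{proof}
Run CAP with $\J$, which depends only on the distribution and is valid by Lemma~\ref{lem:space}(a). For each arrow $j\to c$, the polynomial $\ell_c\ell_j$ belongs to $\J[\An(c)]$. It is a witness by Equation~\ref{eq:dual}, and its value at $\delta_j$ is $-b_{cj}\neq0$. Every $j\in\an(i)$ has a child $c\in\An(i)$, so $\An(i)$ is closed for $i$. Lemma~\ref{lem:sound} gives $M_i=\an(i)$ for all $i$, and Lemma~\ref{lem:parents} gives $\hat B=B$. Finally, $\varepsilon=(I-B)x$.
\end{proof}

\section{Performance evaluation}

The evaluation in this section is analytical; we report no experiments.

\subsection{Computation and consistency}

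Fix $d$, and let $D=\binom{p+d-1}{d}$. Assume that $\E\|x\|^{2d}<\infty$, so that $\psi$ has continuous derivatives of order $d$. Draw points $t_1,t_2,\dots$ independently and uniformly from $\Omega$. Let $T$ be the $m\times D$ matrix with entries
\[
T_{n,\alpha}=\partial^\alpha\psi(t_n)-\partial^\alpha\psi(0),\qquad 1\le n\le m,\quad|\alpha|=d .
\]
We identify a polynomial with its coefficient vector, so that $\I_d\subseteq\ker T$.

When $\I_d=\ker T$, each test in the first two steps of CAP asks whether a linear system is solvable. An element $j$ is not removable in $Z$ exactly when $TQ=0$ and $Q(\delta_j)=1$ have a common solution in the coordinates of $Z$. The test in the second step is linear in $(Q,\gamma)$.

Given $N$ independent observations, the \emph{sample version} of CAP computes $T$ from the empirical characteristic function. It decides whether a system $Ly=b$ is solvable by comparing the ranks of $L$ and $[L\;b]$, and it solves the system with the pseudo-inverse. Singular values below $N^{-1/4}$ are set to zero in both operations. It reports an arrow when $|\hat b_{ij}|>N^{-1/4}$. In the third step, it accepts $Q\in\I_d$ when $\|TQ\|\le N^{-1/4}$.

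\begin{theo}
\begin{enumerate}
\item[(1)] Almost surely, $\ker T=\I_d$ for all sufficiently large $m$. If $\E e^{\kappa\|x\|}<\infty$ for some $\kappa>0$, then $m=D$ suffices almost surely.
\item[(2)] Given such a matrix $T$, CAP uses $O(p^3(m+D)D^2)$ arithmetic operations.
\item[(3)] Fix points for which $\ker T=\I_d$, and consider an additive model without exposed bows and with $d\geq r+2$. The sample version satisfies $\hat B-B=O_P(N^{-1/2})$. With probability tending to one, it returns the correct arrows and, if the model is linear, the correct $C$.
\end{enumerate}
\end{theo}

\begin{proof}
(1) The points are almost surely dense in $\Omega$. By continuity, the kernels then decrease to $\I_d$, and they stabilize because the dimension is finite. Under the exponential moment condition, $\psi$ is real analytic on $\Omega$. If the current kernel contains some $Q\notin\I_d$, the zero set of $Q(\partial)\psi-(Q(\partial)\psi)(0)$ has measure zero. The next point therefore lowers the dimension almost surely. This can happen at most $D$ times.

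(2) CAP solves $O(p^3)$ systems, each with $O(m+D)$ equations and at most $D+1$ unknowns. Gaussian elimination gives the bound, which also covers the remaining operations.

(3) The entries of $T$ are smooth functions of finitely many expectations $\E[x^\alpha e^{\mathrm{i}t^\top x}]$ with $|\alpha|\le d$. Their estimates therefore have errors $O_P(N^{-1/2})$. We use induction over the finitely many tests. The entries of each system are polynomials in $T$ and in the coefficients computed earlier, so their errors have the same order. By Weyl's inequality, the thresholded ranks are correct with probability tending to one.

The pseudo-inverse is locally Lipschitz on matrices of a fixed rank. Hence the computed solution is within $O_P(N^{-1/2})$ of a solution of the exact system. Every exact solution has $\gamma=A_{ij}$, by Case~2 in the proof of Lemma~\ref{lem:parents}. This completes the induction. The final thresholds separate zero from nonzero limits because $N^{-1/2}\ll N^{-1/4}\to0$.
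\end{proof}

For bow-free models, $D=p(p+1)/2$. With $m=D$, the cost is polynomial in $p$ and does not depend on the in-degrees or on $q$.

\subsection{Limits of the assumptions}
\label{sec:limits}

\emph{Exposed bows cannot be allowed in general.} The bow-free linear model
\[
x_1=e_1,\qquad x_2=x_1+f+e_2,\qquad x_3=f+e_3
\]
can be rewritten, with $f'=e_2$ and $e_2'=f$, as
\[
x_1=e_1,\qquad x_2=x_1+f'+e_2',\qquad x_3=x_2-x_1-f'+e_3 .
\]
This is an exchange of the kind used in~\cite{hoyer2008,saleh2020}. The second model has one bow, which is exposed and cancelling. The first model has $\an(3)=\emptyset$ and $p_{31}=0$, and the second has $\an(3)=\{1,2\}$ and $p_{31}=1$. Thus no method can return the target graph of RCD for all linear models.

An exposed bow that is not cancelling can still leave a coefficient undetermined. If $x_1=f+e_1$, then $x_2=x_1+f+e_2$ can also be written as $x_2=2x_1-e_1+e_2$.

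\emph{The exponent in (A2) is sharp.} Let $g(s)=1/(2\cosh^2s)$, and let $x$ have the density $\rho(x)=g(x_1)g(x_2-x_1)$. This is a linear model with the arrow $1\to2$ and no confounder. Each derivative of $g$ is $g$ times a polynomial in $\tanh s$. Hence, for small $\sigma>0$, the function
\[
\rho_u=(1-\sigma^2\partial_1^2)(1-\sigma^2\partial_2^2)\rho
\]
satisfies $\rho/2\le\rho_u\le2\rho$. It integrates to one, so it is the density of a vector $u$. The characteristic function of $u$ is $(1+\sigma^2t_1^2)(1+\sigma^2t_2^2)\varphi(t)$.

Let $e_1$ and $e_2$ be Laplace variables with characteristic function $1/(1+\sigma^2t^2)$, independent of each other and of $u$. Then $u+e$ has the distribution of $x$, which gives a second representation with $B=0$. After all the variables are multiplied by a small constant, $\E e^{\|u\|}<\infty$. Neither representation has a bow. Therefore the identifiability statements of Theorems~\ref{th:main} and~\ref{th:general} fail if $\eta=0$ is allowed.

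\section{Conclusion}

CAP replaces the ancestor rule of RCD with a rule that is sound for every graph and, with enough derivatives, complete for linear models. In the absence of exposed bows, it recovers the coefficients and the confounded pairs of a linear model at every parameter value and for all non-Gaussian distributions. The freedom from faithfulness that LiNGAM enjoys thus extends to a class with arbitrarily many latent confounders.

Several questions remain. We do not claim that the class without exposed bows is a maximal identifiable class. The degree of the polynomials grows with $r$ for exact recovery, and with $q$ for completeness on arbitrary graphs. Theorem~\ref{th:general} is an identifiability result and does not come with an efficient algorithm. Finally, our consistency result is pointwise, and the behavior of CAP at moderate sample sizes has yet to be studied.

\end{document}
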